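\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\Halmos}{\hfill$\square$}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\by}{\boldsymbol{y}}

\title{\bf A Short Proof of Formulation Tightness for Dynamic Facility Location under Cumulative Customer Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic facility location under cumulative customer demand, a customer who finds no acceptable facility keeps its demand for a later period. Almeida Silva, Carvalho and Jena model this problem with a flow formulation and with a linearized big-$M$ formulation, and their main theorem states that the first has the tighter continuous relaxation. We give a short proof of this theorem. The first bound is never worse because one unit of flow crosses each period, and an instance with two locations, two customers and two periods shows that it can be strictly better. The proof avoids a bilinear identity that the earlier argument uses and that can fail at fractional points. We also revisit the single-facility case without location costs. We reprove its NP-completeness and give a $10$-approximation algorithm when rewards depend only on the location, so the $T^{1-\alpha}$ inapproximability stated for this case, where $T$ is the number of periods, is false unless P~=~NP. We prove that it does hold when rewards may also depend on the customer.

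\medskip
\noindent\textbf{Keywords:} Facility Location; Cumulative Customer Demand; Continuous Relaxation.
\end{abstract}

\section{Introduction}

Dynamic facility location asks where a provider should operate in each period of a planning horizon. For services such as mobile clinics and temporary stores, demand that is not served today is still there tomorrow. The reward of a facility then depends on how long its customers have waited, and therefore on earlier location decisions.

\citet{acj} introduce this setting as the \textit{Dynamic Facility Location Problem under Cumulative Customer Demand (DFLP-CCD)}. Their \textit{Double-Index Formulation (DIF)} records the consecutive visits of a customer as a path through time. Their \textit{Single-Index Formulation (SIF)} records the waiting demand as a stock, and links it to visits through big-$M$ constraints. Their Theorem~1 states that the DIF has the tighter continuous relaxation. We regard it as the main theorem of that work, since it justifies the formulation on which their exact method is built. Our contributions are the following:
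\begin{enumerate}
\item We prove this theorem in full, for any number of facilities and any rankings, location constraints and location costs. We read the stock variables directly from the flow that crosses a period, after which each constraint of the SIF takes one line to check. The proof needs no induction, case analysis, path decomposition or solver.
\item We revisit the principal complexity result of the same work, its Theorem~3, which concerns a single facility and no location costs. We give a short proof of its NP-completeness part. We do not reprove its inapproximability part as stated, because a $10$-approximation algorithm shows that part to be false unless P~=~NP. We prove it instead for customer-dependent rewards.
\end{enumerate}

Section~\ref{sec:literature} reviews related work. Section~\ref{sec:models} recalls the two formulations and compares them, Section~\ref{sec:complexity} treats computational complexity, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{apx:tightness} contains the entire proof of the main theorem, and Appendix~\ref{apx:complexity} contains the complexity proofs, which are independent of it.

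\section{Literature Review}
\label{sec:literature}

We discuss formulation strength in Section~\ref{sub:lit-strength} and approximability in Section~\ref{sub:lit-approx}. Throughout, theorem numbers and comments on proofs refer to the arXiv preprint of \citet{acj}. We have not compared it with the text of the journal version.

\subsection{Formulation Strength}
\label{sub:lit-strength}

Replacing stock variables by paths through time is a classical way to strengthen lot-sizing models \citep{eppen,pochet}. Two relaxations are usually compared by turning a solution of one into a solution of the other with the same value; see \citet{jena} for examples in dynamic facility location.

The closest work is Appendix~C of \citet{acj}, which contains the only earlier argument for the main theorem that we know. It defines the stock variables recursively, and argues by contradiction, in two cases, that they satisfy the bilinear identity that the big-$M$ constraints linearize. It then reports the optimal values of both relaxations on an instance with three locations. We keep this two-step plan, and the SIF solution that we build is the same as theirs. What changes is that we write this solution in closed form and bound it directly, and that our example is smaller and has a one-line certificate. Our only tool is the elementary fact that the value of a flow equals the net flow across a cut \citep{ford}.

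\subsection{Approximability}
\label{sub:lit-approx}

With one period, no location costs and no limit on the number of facilities, the DFLP-CCD is assortment optimization under ranking preferences. \citet{aouad} show that this problem is hard to approximate by a reduction from independent set, and our reduction for customer-dependent rewards follows that idea. Our algorithm uses the standard greedy analysis for location objectives and submodular functions \citep{cornuejols,nemhauser}, of which we reprove the weak form that we need.

\section{Mathematical Models}
\label{sec:models}

Sections~\ref{sub:definition}--\ref{sub:sif} recall the problem and the formulations of \citet{acj}. Section~\ref{sub:comparison} states the main theorem, and Section~\ref{sub:extensions} covers penalties.

\subsection{Problem Definition}
\label{sub:definition}

An instance has finite sets of locations $\I$, customers $\J$ and periods $\T=\{1,\ldots,T\}$. The binary variable $y^t_i$ indicates that location $i$ is open in period $t$. A policy $\by$ must lie in a polyhedron $\Y$ and costs $f(\by)$. Customer $j$ has a ranking $\succ_j$ of $\I\cup\{0\}$, where $0$ stands for no service. We say that $j$ \textit{accepts} $i$, and set $a_{ij}=1$, if $i\succ_j0$; otherwise $a_{ij}=0$.

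At the start of period $t$, customer $j$ spawns $d^t_j\geq0$ units of demand. If some location that $j$ accepts is open, then $j$ brings all of its waiting demand to the best-ranked such location $i$, which earns $r_i\geq0$ per unit. Otherwise, the demand keeps waiting. The provider maximizes rewards minus costs. For $0\leq\ell\leq t\leq T$, let
\[
D^{\ell t}_j=d^{\ell+1}_j+\cdots+d^t_j,\qquad\text{with } D^{tt}_j=0.
\]

Let $x^t_{ij}$ indicate that $j$ visits $i$ in period $t$. Both formulations impose $\by\in\Y$ and the \textit{choice constraints}
\begin{equation}
\label{eq:choice}
x^t_{ij}\leq a_{ij}y^t_i\leq\sum_{k\in\I}x^t_{kj},
\qquad
a_{ij}y^t_i+\sum_{k\in\I:\,i\succ_jk}x^t_{kj}\leq a_{ij}.
\end{equation}
Unless stated otherwise, $i$, $j$ and $t$ range over $\I$, $\J$ and $\T$.

\subsection{Double-Index Formulation}
\label{sub:dif}

Consider the network with nodes $0,\ldots,T+1$ and, for all nodes $\ell<s$, one arc from $\ell$ to $s$ for each label $i\in\I$. Each customer follows a path from $0$ to $T+1$ whose inner nodes are the periods of its visits. The binary variable $x^{\ell s}_{ij}$ indicates that customer $j$ uses the corresponding arc, and $x^t_{ij}$ abbreviates $\sum_{\ell=0}^{t-1}x^{\ell t}_{ij}$.\footnote{In Constraints (1e) of \citet{acj}, this sum is printed without the term $\ell=0$, which would exempt first visits from the ranking. We read this as a misprint: their dual subproblem and their tightness argument both include the term.} The DIF is
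\begin{subequations}
\begin{align}
\max\quad&\sum_{i,j,t}\ \sum_{\ell<t}r_iD^{\ell t}_jx^{\ell t}_{ij}-f(\by)\label{eq:dif-obj}\\
\text{s.t.}\quad&\by\in\Y\text{ and }\eqref{eq:choice},\nonumber\\
&\sum_i\Big(\sum_{s>t}x^{ts}_{ij}-\sum_{\ell<t}x^{\ell t}_{ij}\Big)=
\begin{cases}1,&t=0,\\0,&t\in\T.\end{cases}\label{eq:flow}
\end{align}
\end{subequations}

\subsection{Single-Index Formulation}
\label{sub:sif}

Here the $x^t_{ij}$ are themselves binary variables. Nonnegative variables $c^t_j$, $u^t_j$ and $w^t_{ij}$ hold the demand of $j$ that is waiting before service in period $t$, that is left after service, and that is served at $i$. Like \citet{acj}, we use the name SIF for the linearized model
\begin{subequations}
\begin{align}
\max\quad&\sum_{i,j,t}r_iw^t_{ij}-f(\by)\label{eq:sif-obj}\\
\text{s.t.}\quad&\by\in\Y\text{ and }\eqref{eq:choice},\nonumber\\
&u^0_j=0,\qquad c^t_j=u^{t-1}_j+d^t_j,\qquad u^t_j=c^t_j-\sum_iw^t_{ij},\label{eq:balance}\\
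&|w^t_{ij}|\leq M^t_jx^t_{ij},\qquad|c^t_j-w^t_{ij}|\leq M^t_j(1-x^t_{ij}).\label{eq:bigM}
\end{align}
\end{subequations}
Constraints~\eqref{eq:bigM} are their four big-$M$ inequalities, written in pairs. They choose $M^t_j=D^{0t}_j$, the demand of a customer that has never been served. We allow any $M^t_j\geq D^{0t}_j$.

\subsection{Formulation Comparison}
\label{sub:comparison}

Let $\overline{DIF}$ and $\overline{SIF}$ denote the continuous relaxations, in which binary variables range over $[0,1]$.

\begin{theorem}
\label{thm:tightness}
For any choice of constants $M^t_j\geq D^{0t}_j$, the relaxation $\overline{DIF}$ is tighter than the relaxation $\overline{SIF}$, in the following sense.
\begin{enumerate}
\item[(i)] On every instance, each feasible solution of $\overline{DIF}$ yields a feasible solution of $\overline{SIF}$ with the same $\by$ and the same objective value.
\item[(ii)] On some instance with $|\I|=|\J|=T=2$, the optimal value of $\overline{DIF}$ is strictly smaller than that of $\overline{SIF}$.
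\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:tightness}. Its idea is that the arcs from $\ell<t$ to $s\geq t$ carry one unit of flow in total, so $c^t_j$ can be taken as the flow-weighted average of their waiting demands $D^{\ell t}_j\in[0,M^t_j]$. Then $w^t_{ij}$ is a part of this average of weight $x^t_{ij}$, and $c^t_j-w^t_{ij}$ is the rest, of weight $1-x^t_{ij}$. This is exactly what Constraints~\eqref{eq:bigM} require.

The earlier argument aims instead at the identity $w^t_{ij}=c^t_jx^t_{ij}$, which can fail at fractional points. Take one location, one customer that accepts it, $T=2$, $d^1=d^2=1$ and $y^1=y^2=\frac12$. Send half a unit of flow along each of the paths $0\to1\to3$ and $0\to2\to3$. Their construction and ours both give $w^2=1$, $c^2=\frac32$ and $x^2=\frac12$, so $w^2\neq c^2x^2$.

\subsection{Problem Extensions}
\label{sub:extensions}

\citet{acj} also consider a penalty $p_j$ for each unit that is not served in the period in which it spawns. The SIF then pays $p_jd^t_j(1-\sum_ix^t_{ij})$ for period $t$, and the DIF pays $p_jd^t_j$ per unit of flow on every arc with $\ell<t<s\leq T+1$. These amounts are equal by Equation~\eqref{eq:cut} below, so part (i) of Theorem~\ref{thm:tightness} also holds with penalties.

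\section{Computational Complexity}
\label{sec:complexity}

The 1-DFLP-CCD is the special case in which $f=0$ and $\Y$ only requires $\sum_iy^t_i\leq1$ in each period. Its decision version asks whether some policy earns at least a given amount. All data are rational in this section. Theorem~3 of \citet{acj} states that the decision version is NP-complete and that, for every $\alpha>0$, no polynomial-time $T^{1-\alpha}$-approximation exists unless P~=~NP. The first statement, together with the strengthening in their Theorem~4, follows directly from vertex cover.

\begin{theorem}
\label{thm:npc}
Deciding the 1-DFLP-CCD is strongly NP-complete, even with unit rewards and positive spawning demands.
\end{theorem}

Their reduction from set packing does not give the second statement. In the instances that it builds, no policy earns more than $T$, while opening the fictive locations of that reduction one after another earns at least $T/2$. In fact, a constant factor is attainable on every instance.

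\begin{theorem}
\label{thm:approx}
The 1-DFLP-CCD, with rewards $r_i\geq0$ that depend only on the location, has a polynomial-time $10$-approximation algorithm.
\end{theorem}

Running this algorithm when $T\geq100$, and enumerating the $(|\I|+1)^T$ policies otherwise, gives a polynomial-time $T^{1/2}$-approximation. The second statement is therefore false unless P~=~NP. It becomes true under the customer-dependent rewards that \citet{acj} mention as a variant.

\begin{theorem}
\label{thm:inapprox}
Suppose that a unit of demand of customer $j$ served at location $i$ earns $r_{ij}\in\{0,1\}$. For every fixed $\alpha\in(0,1)$, this variant of the 1-DFLP-CCD has no polynomial-time $T^{1-\alpha}$-approximation algorithm unless P~=~NP.
\end{theorem}

Appendix~\ref{apx:complexity} proves these three theorems.

\section{Conclusion}
\label{sec:conclusion}

The relaxation of the DIF is at least as tight as that of the SIF because one unit of flow crosses each period, and a two-period instance separates them. For a single facility without location costs, approximability depends on the form of the rewards: a constant factor is attainable when they depend only on the location, but not when they may also depend on the customer, unless P~=~NP. We have not tried to optimize the factor $10$, and leave the best constant to future work.

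\appendix

\section{Formulation Tightness}
\label{apx:tightness}

The two steps below prove parts (i) and (ii) of Theorem~\ref{thm:tightness}.

\medskip
\textbf{First Step.}
Take a feasible solution of $\overline{DIF}$. Keep $\by$ and the sums $x^t_{ij}$, which satisfy \eqref{eq:choice} and hence lie in $[0,1]$. Fix a customer and drop the index $j$. Adding Equations~\eqref{eq:flow} over the nodes $0,\ldots,t-1$ gives
\begin{equation}
\label{eq:cut}
\sum_{\ell<t\leq s}\ \sum_ix^{\ell s}_i=1,
\end{equation}
where the outer sum runs over $\ell$ and $s$. Set $u^0=0$ and
\[
c^t=\sum_{\ell<t\leq s}\ \sum_iD^{\ell t}x^{\ell s}_i,\qquad
u^t=\sum_{\ell<t<s}\ \sum_iD^{\ell t}x^{\ell s}_i,\qquad
w^t_i=\sum_{\ell<t}D^{\ell t}x^{\ell t}_i.
\]
These values are nonnegative, and they turn \eqref{eq:sif-obj} into \eqref{eq:dif-obj}.

Separating the terms with $s=t$ gives $c^t=u^t+\sum_iw^t_i$. By \eqref{eq:cut} and $D^{t-1,t-1}=0$,
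\[
c^t-d^t=\sum_{\ell<t\leq s}\ \sum_iD^{\ell,t-1}x^{\ell s}_i=u^{t-1}.
\]
Thus \eqref{eq:balance} holds.

Every coefficient $D^{\ell t}$ in $c^t$ lies in $[0,M^t]$. The terms of $c^t$ that make up $w^t_i$ have total flow $x^t_i$, so by \eqref{eq:cut} the other terms have total flow $1-x^t_i$. Hence
\[
0\leq w^t_i\leq M^tx^t_i,\qquad0\leq c^t-w^t_i\leq M^t(1-x^t_i),
\]
and \eqref{eq:bigM} holds.

\medskip
\textbf{Second Step.}
Let $\I=\J=\T=\{1,2\}$, with unit rewards, $f=0$ and at most one facility per period. Customer $j$ accepts only location $j$. Every spawning demand is $1$, except that $d^1_2=0$. By \eqref{eq:choice} and \eqref{eq:flow}, the objective value of any feasible solution of $\overline{DIF}$ is
\[
x^{01}_{11}+2x^{02}_{11}+x^{12}_{11}+x^{02}_{22}+x^{12}_{22}
=(x^{01}_{11}+x^{02}_{11})+x^2_{11}+x^2_{22}
\leq1+y^2_1+y^2_2\leq2.
\]
The following values, with $u^0_j=0$ and $x^t_{ij}=w^t_{ij}=0$ for $i\neq j$, satisfy the constraints of $\overline{SIF}$ for $M^t_j=D^{0t}_j$, and hence for all larger constants.
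\[
\begin{array}{ccccccc}
\toprule
j&t&D^{0t}_j&y^t_j=x^t_{jj}&c^t_j&w^t_{jj}&u^t_j\\
\midrule
1&1&1&1&1&1&0\\
1&2&2&1/2&1&1&0\\
2&1&0&0&0&0&0\\
2&2&1&1/2&1&1/2&1/2\\
\bottomrule
\end{array}
\]
Their objective value is $5/2>2$. \Halmos

\section{Complexity Proofs}
\label{apx:complexity}

With a single facility, a unit of demand spawned in period $s$ is served by the first location that its customer accepts among those opened in periods $s,\ldots,T$. It earns nothing if there is no such location. All three proofs use this description.

\subsection{Proof of Theorem~\ref{thm:npc}}

A policy can be evaluated in polynomial time, so the problem is in NP. It is NP-complete to decide whether a graph with $n$ vertices and $m\geq1$ edges has a vertex cover of size at most $K$, where $1\leq K\leq n$ \citep{karp}. Let $T=K$. Create a location with unit reward for each vertex, and a customer for each edge that accepts exactly its two endpoints. Each customer spawns $Km$ units in period $1$ and one unit in each later period.

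Opening the vertices of a cover of size at most $K$ in turn earns at least $Km^2$. A policy whose locations do not form a cover misses a customer, and so earns at most $Km(m-1)+(K-1)m<Km^2$. All numbers are bounded by a polynomial in the size of the graph. \Halmos

\subsection{Proof of Theorem~\ref{thm:approx}}

We divide the horizon into blocks, choose locations greedily for each block, and serve every second block.

\medskip
\textbf{Blocks.}
Let $t_k=T+1-2^k$. The blocks $\mathcal{B}_k=\{s\in\T:t_{k+1}<s\leq t_k\}$, for $0\leq k\leq\lfloor\log_2T\rfloor$, partition $\T$. For $S\subseteq\I$, let
\[
F_k(S)=\sum_j\ \sum_{s\in\mathcal{B}_k}d^s_j\,\max_{i\in S}a_{ij}r_i,
\]
where an empty maximum is $0$. Fix an optimal policy, of value $Z^\star$, and let $O_k$ be the set of locations that it opens after period $t_{k+1}$. Then $|O_k|<2^{k+1}$. Demand spawned in $\mathcal{B}_k$ can only be served in $O_k$, so $Z^\star\leq\sum_kF_k(O_k)$.

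\medskip
\textbf{Greedy Selection.}
Let $m_k=\lceil2^{k-1}\rceil$, so that $|O_k|\leq4m_k$. Build $S_k$ from the empty set in $m_k$ steps, each adding a location, possibly one already chosen, that increases $F_k$ the most. By the form of $F_k$, the gain from adding a given location to a set is nonnegative and cannot increase as the set grows. Each of the $m_k$ steps therefore gained at least as much as any location would add to $S_k$ or to a superset of it. Any such addition thus gains at most $F_k(S_k)/m_k$, and
\[
F_k(O_k)\leq F_k(S_k\cup O_k)\leq F_k(S_k)+|O_k|\,\frac{F_k(S_k)}{m_k}\leq5F_k(S_k).
\]

\medskip
\textbf{Schedule.}
Let \textit{run} $k$ open the locations of $S_k$ in order of nonincreasing reward, in consecutive periods starting at $t_k$. Run $0$ occupies period $T$, and run $k\geq1$ ends before period $t_k+m_k=t_{k-1}$. The runs are thus disjoint and fit in the horizon. Consider two policies: one performs the runs with even $k$, the other performs those with odd $k$, and both are otherwise idle.

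In the policy that performs run $k$, all earlier runs have index at least $k+2$ and end before $t_{k+1}$. All demand spawned in $\mathcal{B}_k$ is therefore still waiting when run $k$ starts. Because of the order of the run, each customer that accepts a location of $S_k$ brings this demand to one of highest reward among those it accepts in $S_k$. The demand of $\mathcal{B}_k$ thus earns $F_k(S_k)$. Together, the two policies earn at least $\sum_kF_k(S_k)\geq Z^\star/5$, so the better one earns at least $Z^\star/10$. Both can be built and evaluated in polynomial time. \Halmos

\subsection{Proof of Theorem~\ref{thm:inapprox}}

For every fixed $\alpha\in(0,1)$, it is NP-hard to approximate the maximum clique, or equivalently the maximum independent set, of an $n$-vertex graph within a factor $n^{1-\alpha}$ \citep{zuckerman}. Given such a graph, let $T=n$ and create a location and a customer for each vertex. Customer $v$ spawns one unit in period $1$ and nothing later, and accepts exactly $v$ and its neighbours. Set $r_{vv}=1$ and all other rewards to $0$.

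A policy earns $1$ from customer $v$ if $v$ is the first location opened among $v$ and its neighbours, and $0$ otherwise. Two adjacent vertices cannot both have this property, so a policy of value $z$ yields an independent set of size $z$. Conversely, opening the vertices of an independent set in turn earns its size. A $T^{1-\alpha}$-approximation would therefore give an $n^{1-\alpha}$-approximation for maximum independent set. \Halmos

\end{document}
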